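# Feature-weighted hard clustering with inner product induced norms: undecidability of termination on a fixed planar dataset

Claude

*Autonomous unpublished manuscript*

**Abstract** A partitional clustering algorithm can learn both a norm and a vector of feature weights for each cluster. Saha and Das (2017) proposed such an algorithm for inner product induced norms (IPINs) and asked for bounds on its expected convergence time on a given dataset. We show that no such bound exists in general for the hard version with power weights, run in exact arithmetic. For every rational weight exponent $\beta>1$ and every tolerance in $(0,1)$, we construct one dataset of rational points in the plane, with repetitions, on which the algorithm with 14 clusters simulates a universal counter machine. The input is supplied through the initial feature weights alone. Termination on this dataset is therefore undecidable. With uniformly random initial weights, the expected number of iterations is infinite even when conditioned on termination, and the probability of termination is not a computable number.

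**Keywords** Inner product induced norm · Feature weighting · Hard clustering · Convergence analysis · Lower bounds · Undecidability

## 1 Introduction

Partitional clustering algorithms alternate between assigning points to clusters and refitting the clusters. For most hard clustering algorithms, the refitted parameters depend only on the current partition. Termination then follows because there are finitely many partitions, and the remaining question is how many of them are visited.

Saha and Das (2017) give every cluster a center, a positive definite matrix of fixed determinant, and a vector of feature weights, and minimize over these in turn. In their conclusion they ask for bounds on the expected convergence time for a given dataset. Since the matrix is fitted to the old weights and the weights to the new matrix, this iteration retains information about earlier partitions. We show that the retained information suffices for arbitrary computation.

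We consider the hard version of the algorithm in exact arithmetic, with its own stopping rule. The dissimilarity measure is the one used in the experiments of Saha and Das, with any rational exponent $\beta>1$. Data points may be repeated. Our contributions are as follows:

1. We solve the matrix and weight updates in the plane. When one weight of a cluster is small, each iteration multiplies the scale of its dissimilarity by almost exactly the squared correlation of its points (Theorem 1).
2. For every two-counter machine, we construct a planar dataset with 14 clusters and fixed initial centers and matrices. Each input corresponds to a computable open box of initial weights, from which the algorithm stops if and only if the machine halts (Theorem 2).
3. On one such dataset, the length of terminating runs has no computable bound in terms of the bit length of the initial weights. Under uniformly random initial weights, every computable, nondecreasing, unbounded function of the running time has infinite expectation conditional on termination (Theorem 3).

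Section 2 reviews earlier work. Section 3 states the algorithm and solves its updates, and Sect. 4 gives the simulation. Section 5 relates it to existing convergence results. Section 6 derives the runtime lower bounds, and Sect. 7 concludes.

## 2 Background

### 2.1 Partitional clustering and feature weighting

The $k$-means method terminates after finitely many iterations (Selim and Ismail 1984), as does the weighted $k$-means method of Huang et al. (2005). The number of $k$-means iterations is polynomial when the dimension and the number of clusters are fixed (Inaba et al. 1994). It is also polynomial in expectation under Gaussian perturbation of the data (Arthur et al. 2011).

The closest lower bounds are due to Vattani (2011), who obtained exponentially many $k$-means iterations in the plane, and Roughgarden and Wang (2016), who proved that predicting the outcome of $k$-means is PSPACE-complete. Both use growing datasets. Here the dimension, the number of clusters and the dataset are all fixed, and the running time exceeds every computable bound. We know of no earlier lower bound for the algorithm of Saha and Das.

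### 2.2 Computation by dynamical systems

A two-counter machine has a finite control and two nonnegative integer counters. It can increment a counter, test it for zero, and decrement a counter just found to be nonzero. On input $q$ it starts with counters $(q,0)$. There is such a machine whose set of halting inputs is undecidable (Minsky 1967).

Piecewise affine maps of the plane can simulate Turing machines (Koiran et al. 1994). The idea of storing counters in bounded variables by means of irrational constants comes from Miller's (2000) work on timed automata. Repeating an unreliable simulation with increasing space is familiar from lossy counter machines (Mayr 2003). We use both ideas. Our setting has no exact comparisons, and its comparison thresholds drift during the run.

### 2.3 Notations

Bold letters denote vectors and matrices, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the maximum norm. **The symbol $\log$ denotes the logarithm to base 4.** We put $\Lambda=\{\log r:r\in\mathbb Q,\ r>0\}$, a group containing $\mathbb Z$.

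Points may carry positive rational masses $\mu$. Multiplying all masses by a common denominator only rescales the objective, so masses are equivalent to repetitions. The *scatter* of a cluster with centroid $\mathbf z$ is $\mathbf P=\sum\mu_{\mathbf p}(\mathbf p-\mathbf z)(\mathbf p-\mathbf z)^T$. Its squared correlation is $\gamma=P_{12}^2/(P_{11}P_{22})$.

## 3 Clustering with the weighted IPIN

### 3.1 Problem formulation and algorithm

Fix a rational $\beta>1$ and a tolerance $\epsilon\in(0,1)$. Cluster $j$ has a center $\mathbf z_j$ in the convex hull of the data, a positive definite matrix $\Sigma_j$ of determinant 1, and nonnegative weights with $w_{j1}+w_{j2}=1$. Its dissimilarity is

$$D_j(\mathbf p)=(\mathbf p-\mathbf z_j)^T\mathbf G_j\Sigma_j\mathbf G_j(\mathbf p-\mathbf z_j),\qquad \mathbf G_j=\operatorname{diag}(w_{j1}^\beta,w_{j2}^\beta).$$

The objective $f$ sums the dissimilarities of all points to their clusters. In the notation of Saha and Das, this is the case $d=2$, $m=1$, $h(x)=x$, $g(x)=x^\beta$ and $\rho_j=1$.

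**Algorithm 1** (Saha and Das 2017). In iteration $t=1,2,\dots$:

1. Assign each point to a cluster of least dissimilarity, breaking ties by the lowest index.
2. Minimize $f$ over the centers, then over the matrices, then over the weights. Call the resulting value $f^{(t)}$.
3. Stop if $t\ge2$ and $f^{(t)}>(1-\epsilon)f^{(t-1)}$.

Let $T$ be the iteration at which the algorithm stops. We put $T=\infty$ if it never stops, or if it first *breaks down* by producing an empty cluster or a singular scatter. None of the runs constructed below breaks down.

### 3.2 Solution of the sub-optimization problems

**Theorem 1** *Let a cluster have centroid $\mathbf z$, nonsingular scatter $\mathbf P$, and current weights with $u=w_2/w_1\in(0,1]$. Put $s=u^\beta$. The three minimizations in step 2 have unique solutions. The new value of $s$ is $\tau s$, where $\tau\in(\gamma,1]$ is the unique positive root of*

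$$\tau^{1-1/\beta}(\tau-\gamma)=u(1-\gamma\tau).\tag{1}$$

*With $u'=\tau^{1/\beta}u$, the new dissimilarity at $\mathbf p=\mathbf z+(X,Y)$ is*

$$D(\mathbf p)=\frac{s\,Q_\tau(\mathbf p)}{(1+u')^{2\beta}},\qquad Q_\tau(\mathbf p)=\frac{P_{22}X^2-2\tau P_{12}XY+\tau^2P_{11}Y^2}{\sqrt{\det\mathbf P}}.\tag{2}$$

*Proof* The optimal center is the centroid. By the arithmetic–geometric mean inequality, $\operatorname{tr}(\Sigma\mathbf{GPG})$ has the unique minimizer

$$\Sigma=\sqrt{\det(\mathbf{GPG})}\,(\mathbf{GPG})^{-1}.\tag{3}$$

Parametrize a candidate weight vector by $u'=w_2'/w_1'$ and $\tau=(u'/u)^\beta$. Substitution gives (2). Summing over the cluster gives the cost

$$s\,\frac{1-2\gamma\tau+\tau^2}{(1+u\tau^{1/\beta})^{2\beta}}\cdot\frac{\sqrt{\det\mathbf P}}{1-\gamma}.\tag{4}$$

Its derivative in $\tau$ has the sign of $\tau^{1-1/\beta}(\tau-\gamma)-u(1-\gamma\tau)$. This expression is negative on $(0,\gamma]$, is strictly increasing afterwards, and equals $(1-\gamma)(1-u)$ at $\tau=1$. Its root is therefore the unique minimizer over the closed simplex. □

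Suppose that $\gamma>0$. Write

$$Q=Q_\gamma,\qquad \varphi=\log\frac\tau\gamma,\qquad \iota(\mathbf p)=\log\frac{D(\mathbf p)}{sQ(\mathbf p)}\quad(\mathbf p\ne\mathbf z).$$

The form $Q$ is positive definite with determinant $\gamma^2$. By (1), $\varphi$ is positive and increasing in $u$. For a fixed cluster and $u\to0$, Eqs. (1), (2) and (4) give

$$\varphi\sim\chi u,\qquad \chi=\gamma^{1/\beta-2}(1-\gamma^2)/\ln4,\tag{5}$$

$$\frac{\iota(\mathbf p)}{\varphi}\to\frac{2\gamma Y(\gamma P_{11}Y-P_{12}X)}{Q(\mathbf p)\sqrt{\det\mathbf P}}-\frac{2\beta\gamma^2}{1-\gamma^2},\tag{6}$$

$$\text{cost}\sim s(1+\gamma)\sqrt{\det\mathbf P}.\tag{7}$$

Thus an iteration adds approximately $\log\gamma$ to $\log s$, and the next assignment compares the numbers $\log s$ of different clusters. We use these two effects as the additions and tests of a program.

## 4 Convergence analysis of clustering with the weighted IPIN

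### 4.1 Programs with drifting tests

**Definition 1** A *program* is a finite list of instructions acting on registers $\mathbf y\in\mathbb R^{13}$. An instruction is one of the following:

- $\mathrm{add}(\mathbf a)$ with $\mathbf a\in\Lambda^{13}$, which adds $\mathbf a$ to $\mathbf y$ and has one successor;
- $\mathrm{test}(j,\nu)$ with $\nu\in\mathbb Z$, which has a yes-successor and a no-successor;
- $\mathrm{halt}$.

Let each test instruction $\ell$ have an *offset* $o_\ell\in[-\frac18,\frac18]$, and let $0<\eta\le\frac18$. A run is an *$\eta$-run* if, for each $\ell=\mathrm{test}(j,\nu)$, there is an infinite nonincreasing sequence $(\theta_{\ell,i})_i$ in $[o_\ell-\eta,o_\ell+\eta]$ such that the $i$th execution of $\ell$ answers yes exactly when $y_j>\nu+\theta_{\ell,i}$.

The registers will be logarithms of ratios of cluster scales. They must remain bounded, since otherwise one cluster would absorb another.

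**Lemma 1** *For every two-counter machine $\mathcal M$ there are a program and an integer $R$ with the following property. For any computable offsets, one can compute from $q$ a rational $\eta_q$ and, to any precision, a vector $\mathbf y^q$ such that every $\eta_q$-run from $\mathbf y^q$*

1. *satisfies $\|\mathbf y\|\le R$ throughout;*
2. *halts if and only if $\mathcal M$ halts on $q$;*
3. *executes at least as many instructions as $\mathcal M$ takes steps.*

*Proof* Every test has threshold error at most $\frac14$. We call a test *rough* when we use only this fact.

*Probes.* Register 13 starts at 0 and holds even integers from a finite range. Rough tests against odd integers read it exactly, so it can store the return address of a subroutine. For each $j\le12$ we make one subroutine containing a single instruction $\mathrm{test}(j,0)$. Calling it is a *probe* of register $j$. Since its thresholds are nonincreasing, a value that has once been answered yes is answered yes in every later probe of that register.

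*Dials.* Put $\psi=\log3$. A *dial* is a pair of registers $(y,y')$ with $|y|\le11$ and $|y+y'|\le4$. A step up adds $(\psi,-\psi)$, and a step down subtracts it. After either step we make rough tests of $y$ against $\pm10$. If $y$ is reported above $10$, we add $(-20,20)$. If it is reported at most $-10$, we add $(20,-20)$. This preserves both inequalities. The *position* of the dial is its net number of steps up.

To *read* a dial, probe both registers. The dial is *high* if both answers are yes and *low* if both are no. Either outcome forces $|y|<5$. The position determines $y$ modulo 20, and $y+y'$ is constant. Hence a position that is ever read high or low has the same register values at every visit. Consequently:

- **(H)** A position once read high is always read high later.
- **(L)** A position once read not low is never read low later.

*Input.* Registers 9–12 form two dials, which always move together. Since $\psi$ is irrational, we can compute a rational $\eta=\eta_q\le\frac18$ with $\operatorname{dist}(r\psi,20\mathbb Z)>4\eta$ for $1\le r\le q$. Initialize the left dial so that, at position 0, each register equals the offset of its probe plus $2\eta$. Initialize the right dial so that the same holds at position $q$.

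At any other position in $\{0,\dots,q\}$, one register of the dial is more than $2\eta$ below its offset. Within this range, the left dial is therefore high exactly at 0, and the right dial exactly at $q$.

*Rounds.* The *work registers* 1–8 start at 0. Each counter of $\mathcal M$ uses four of them as an H-dial and an L-dial, which move together. Let $\boldsymbol\omega$ consist of the logarithms of the first eight odd primes. The program repeats the following round.

1. Add $\boldsymbol\omega$ to the work registers. Bring each separately into $[-11,11]$ by rough tests and a shift of $0$ or $\pm20$.
2. Check by rough tests that each work register lies in $(-1,1]$. If so, the four pairs are dials, and we call their present positions 0. Check that both H-dials are high and both L-dials are low. If any check fails, begin the next round.
3. Step the input dials up until the right one is high, incrementing the first counter once per step. Then simulate $\mathcal M$, and halt if it halts. The counter operations are:
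   - *Increment.* Step up and read both dials. If H is high or L is low, step back and go to step 4.
   - *Zero test.* If L is low, answer zero. Otherwise, if H is not high, answer nonzero. Otherwise go to step 4.
   - *Decrement.* Step down.
4. Step each counter down until its H-dial is high. Step the input dials down until the left one is high. Begin the next round.

Registers 1–12 never exceed 20 in absolute value, which proves the first assertion.

*Every answer is correct.* In step 3, each position from 1 to the current counter value was read not low when it was entered by an increment. By (L), the answer zero is correct. Position 0 was read high, so by (H) the answer nonzero is correct. Property (H) also shows that step 4 ends at nonnegative positions. Thus each round follows an initial part of the true computation. In particular, the program can halt only after simulating the whole computation of $\mathcal M$.

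*Some round succeeds.* Suppose that $\mathcal M$ halts on $q$, with counters never exceeding $r_0$, but the program does not halt. The rounds then have bounded length, and there are infinitely many of them.

Let $\theta_j$ be the limit of the probe thresholds of work register $j$. Choose $0<\lambda<\frac18$ with $\operatorname{dist}(r\psi,20\mathbb Z)>4\lambda$ for $1\le r\le r_0$. Let $\mathcal G$ be the open box in which $y_j-\theta_j\in(\lambda,2\lambda)$ for the H-registers and $y_j-\theta_j\in(-2\lambda,-\lambda)$ for the L-registers.

In late rounds, all probe thresholds of work registers are within $\lambda$ of their limits. A late round that lies in $\mathcal G$ after step 1 passes step 2. At positions $1,\dots,r_0$, the two registers of each work dial are displaced in opposite directions by more than $4\lambda$, so the dial is neither high nor low. Such a round completes the simulation.

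It remains to show that $\mathcal G$ is visited. The numbers $20,\omega_1,\dots,\omega_8$ are rationally independent. By Kronecker's theorem, the sets $\mathcal G-i\boldsymbol\omega$, $i\ge0$, cover the torus $(\mathbb R/20\mathbb Z)^8$. By compactness, those with $i<i_0$ suffice for some $i_0$.

Consider a block of $9i_0$ consecutive rounds. Differences between values of a register within the block belong to a finite set independent of the block. Distinct values are therefore at least some fixed $\lambda'>0$ apart. In a late block, the probe thresholds of work register $j$ lie in $[\theta_j,\theta_j+\lambda')$. At most one of its values can then receive both answers, and the answer for that value changes only once.

There are eight work registers. Hence the block contains $i_0$ consecutive rounds during which, for every work register, equal values receive equal probe answers. During these rounds, a position read not high in step 3 is still not high in step 4. Each counter is thus rewound to position 0, which restores the values held after step 1. These values advance by $\boldsymbol\omega$ modulo 20 from round to round, so one of the rounds lies in $\mathcal G$. This is a contradiction. □

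By inserting instructions $\mathrm{add}(\mathbf 0)$, we may assume the following normal form. The instructions are numbered $1,\dots,L$. Execution starts at instruction 1, which is an addition and is never re-entered. Each test has exactly one predecessor. Its yes-successor is an instruction $\mathrm{add}(\mathbf 0)$ entered in no other way. We enlarge $R$ so that it also bounds every $\|\mathbf a\|$ and $|\nu|$ in the program.

### 4.2 The dataset

Cluster 0 is the *controller*, and clusters $1,\dots,13$ represent the registers. The controller will favor the second feature and the other clusters the first. Accordingly, put $u_0=w_{01}/w_{02}$, $u_j=w_{j2}/w_{j1}$ for $j\ge1$, and $s_j=u_j^\beta$. Theorem 1 applies to the controller with the coordinates interchanged. A subscript $j$ on $\mathbf P,\gamma,Q,\varphi,\iota,\chi$ refers to cluster $j$.

Put $\mathbf c_0=(0,0)$ and $\mathbf c_j=(j,1)$. The controller will occupy a horizontal strip through $\mathbf c_0$, and cluster $j$ a vertical strip through $\mathbf c_j$. They compete for *crossing points* $\mathbf p=(j+X,Y)$ with small $X$ and $Y$. The *grade* of such a point is $\log(X^2/Y^2)$.

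Fix an even integer $B\ge4(R+4)$ and a number $b\in(0,1)$ with $b^2>1-\epsilon$. We then choose a small rational $\sigma>0$ and large integers $K$, $J$ and $N$, in that order. Put $\delta=N^{-4}$. The dataset has four kinds of points.

**Anchors.** Cluster $j$ has the points $\mathbf c_j\pm\delta(1,1)$, each of mass $(A+A')/(4\delta^2)$, and $\mathbf c_j\pm\delta(1,-1)$, each of mass $(A-A')/(4\delta^2)$. Their scatter has diagonal entries $A$ and off-diagonal entry $A'$. We take $(A,A')=(1,b)$ for $j\ge1$ and $(N,b_0)$ for $j=0$. The number $b_0$ is chosen below, independently of $N$.

**Ballast.** Crossing $j$ has four points of equal mass with $X=\pm2^{-B/2}\sigma$ and $Y=\pm\sigma$. Their grade is $-B/2$. We choose the mass so that their second moment matrix about $\mathbf c_j$ is $KN\operatorname{diag}(1/\alpha,\alpha)$, where

$$\alpha=2^{B/2}\sqrt{1+\sigma^2}/\sigma\ \ge\ 1/\sigma.$$

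**Packets.** For $0\le k\le2L+1$, crossing $j$ has the $4\times4$ grid $\mathcal T_{k,j}$ given by

$$X\in2^{B(k-1/2)}\{\pm\sigma,\pm2\sigma\},\qquad Y\in\{\pm\sigma,\pm2\sigma\}.$$

Its grades are within 1 of $B(k-\frac12)$.

**Test points.** For $\ell=\mathrm{test}(j,\nu)$, crossing $j$ has one point with $X=2^{B(2\ell-1)+\nu}\sigma$ and $|Y|=\sigma$. Its *level* is $2\ell-1$ and its grade is $B(2\ell-1)+\nu$.

Put $V=2BL+R$. We fix $\sigma$ so small that

$$|X|,|Y|\le2^{-B-2}\ \text{ at all crossing points},\qquad 4^{2V}\sigma^{1/\beta}<\tfrac12.\tag{8}$$

**Definition 2** For $-1\le k\le2L$, the partition $\Pi[k]$ gives every cluster its own anchors. Cluster $j\ge1$ also receives the following points of crossing $j$: the ballast if $k\ge0$, the packets $\mathcal T_{i,j}$ with $i\le k$, and the test points of level less than $k$. The controller receives everything else. If $k$ is the level of a test point, $\Pi[k]^+$ is obtained by also giving that point to its register.

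We call $\Pi[-1]$ the *final* partition and all the others *working* partitions. The *rate* of a partition is $\mathbf v=(\log(\gamma_0/\gamma_j))_{j=1}^{13}$.

Instruction $\ell$ will occupy levels $2\ell-1$ and $2\ell$. Two levels are used because a change of scale affects the assignment only after a delay of one iteration. We require the following rates.

| Partition | Instruction $\ell$ | Rate |
|---|---|---|
| $\Pi[k]$, $k$ even | | $B\mathbf 1$ |
| $\Pi[2\ell-1]$ | $\mathrm{add}(\mathbf a)$, successor $\ell'$ | $B(2\ell'-2\ell-1)\mathbf 1+\mathbf a$ |
| $\Pi[2\ell-1]$ | test, no-successor $\ell'$ | $B(2\ell'-2\ell-1)\mathbf 1$ |
| $\Pi[2\ell-1]^+$ | test, yes-successor $\ell''$ | $B(2\ell''-2\ell-1)\mathbf 1+\boldsymbol\zeta_\ell$ |
| $\Pi[2\ell-1]$ | halt | $-J\mathbf 1$ |

Here $\boldsymbol\zeta_\ell$ may be any vector of norm at most 1. To cancel it, we use $\mathbf a=-\boldsymbol\zeta_\ell$ in the rate of the yes-successor $\ell''$.

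**Lemma 2** *For $K$ large enough, every $J\ge1$, and all large $N$, the remaining masses and signs can be chosen, and the stated masses slightly perturbed, so that all masses are positive rationals and the required rates hold exactly. Moreover, as $N\to\infty$:*

1. *In working partitions, $\mathbf P_0=N\mathbf I+O(1)$ and $\mathbf P_j=KN\operatorname{diag}(1/\alpha,\alpha)+O(1)$ for $j\ge1$.*
2. *In the final partition, $\mathbf P_0/N$ tends to a positive diagonal matrix independent of $J$, and $\mathbf P_j\to\left(\begin{smallmatrix}1&b\\b&1\end{smallmatrix}\right)$ for $j\ge1$.*
3. *In all these partitions, the off-diagonal scatter entries have positive finite limits, and the centroid of cluster $j$ is within $O(\delta)$ of $\mathbf c_j$.*

*Proof* We first obtain the rates in the limit and then correct them exactly.

*Limiting rates.* Let $\kappa_j$ be the off-diagonal second moment of cluster $j$ about $\mathbf c_j$. A crossing point of mass $\mu$ contributes $\mu X(Y-1)$ to $\kappa_j$ when it belongs to cluster $j$. It contributes $\mu(j+X)Y$ to $\kappa_0$ when it belongs to the controller. The ballast contributes zero in both cases.

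We shall choose the packet and test masses independently of $N$. Each cluster then has mass at least $\delta^{-2}$ and first moment $O(N)$ about $\mathbf c_j$. Its centroid is within $O(N\delta^2)$ of $\mathbf c_j$, and its scatter differs from its second moment matrix about $\mathbf c_j$ by $O(N^2\delta^2)$. Assertions 1–3 follow once all $\kappa_j$ are positive. In a working partition we then have

$$v_j\to\log_2(K\kappa_0/\kappa_j).$$

We therefore prescribe $\kappa_0=1$ in every $\Pi[k]$, and $\kappa_j=K2^{-v_j}$ for $k\ge0$ and $j\ge1$, where $\mathbf v$ is the required rate.

For a test $\ell$, choose the sign of $Y$ and the mass $\mu>0$ of its point so that

$$\mu(j+X)Y=1-4^{B(\ell''-\ell')}.$$

This is possible because $\ell''\ne\ell'$. Moving the point to its register changes $\kappa_0$ from 1 to $4^{B(\ell''-\ell')}$, which adds $2B(\ell''-\ell')\mathbf 1$ to the limiting rate. It also changes one $\kappa_j$ by an amount independent of $K$, and this accounts for the limiting value of $\boldsymbol\zeta_\ell$. Fix $K$ so large that this $\kappa_j$ stays positive and the limiting $\boldsymbol\zeta_\ell$ has norm at most $\frac12$, for every test. Use these limiting vectors in the prescriptions for the yes-successors.

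As a point ranges over $\mathcal T_{k,j}$, the vector $(X(Y-1),(j+X)Y)$ visits all four open quadrants. Its combinations with strictly positive masses thus fill $\mathbb R^2$. Successively for $k=0,\dots,2L$, we can therefore choose the packet masses so that passing from $\Pi[k-1]$ to $\Pi[k]$ leaves $\kappa_0$ unchanged and gives each $\kappa_j$ its prescribed value. Give the points of $\mathcal T_{2L+1,j}$ mass 1, and choose $b_0$ so that $\kappa_0=1$.

*Exact rates.* Round all masses to rationals, finely enough to preserve the estimates above. A $4\times4$ grid lies on no conic. Hence a fixed rational linear map sends each symmetric matrix $\Delta$ to a change of masses on the grid that adds $\Delta$ to its second moments and preserves its total mass and first moments.

Fix a level $k\in\{0,\dots,2L\}$. For each $j\ge1$, apply such a change $\Delta_j$ to $\mathcal T_{k,j}$ and $-\Delta_j$ to $\mathcal T_{k+1,j}$. At every other level the two packets lie in the same cluster, so no centroid or scatter changes. At level $k$, the scatter $\mathbf P_j$ gains $\Delta_j$ and $\mathbf P_0$ loses $\sum_j\Delta_j$. We can thus make any $o(1)$ rational change of the 14 scatters at one level that preserves their sum. The masses remain positive for large $N$.

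Let $\mathbf v\in\Lambda^{13}$ be the required rate of $\Pi[k]$, and put $v_0=0$. Choose $C_1$ so that the numbers

$$\widetilde P_{j,12}=C_1\sqrt{4^{-v_j}P_{j,11}P_{j,22}}\qquad(0\le j\le13)$$

have the same sum as the $P_{j,12}$. The rate is already correct up to $o(1)$, and $P_{j,12}=O(1)$, so $\widetilde P_{j,12}=P_{j,12}+o(1)$. Take arbitrarily close rationals $P'_{j,12}$ with the same sum. Keep $P_{j,11}$, and put

$$P'_{j,22}=C_2\,4^{v_j}(P'_{j,12})^2/P_{j,11},$$

where the rational $C_2$ preserves the sum of the $P_{j,22}$. As $P'_{j,12}\to\widetilde P_{j,12}$, we have $P'_{j,22}\to P_{j,22}$. The whole change can therefore be made $o(1)$. Afterwards $\gamma_j=4^{-v_j}/C_2$ for all $j$, so the rate is exactly $\mathbf v$.

Do this first at all levels except the odd levels of yes-successors. This fixes each $\boldsymbol\zeta_\ell$. It lies in $\Lambda^{13}$ because the data are rational, and it differs from its limiting value by $o(1)$. Now treat the remaining levels. □

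### 4.3 The assignment step

Define $\boldsymbol\xi\in\mathbb R^{13}$ by $\xi_j=\log\bigl(s_0/(\alpha s_j)\bigr)$. Let $\Pi_t$ be the partition produced in iteration $t+1$, and let $\boldsymbol\xi(t)$ be computed from the weights before that iteration. By Theorem 1,

$$\xi_j(t+1)=\xi_j(t)+v_j(\Pi_t)+\varphi_0(t)-\varphi_j(t).\tag{9}$$

The dissimilarities (2), formed from $\Pi_t$ and the $s_j(t)$, determine $\Pi_{t+1}$.

**Lemma 3** *Fix $J$ large enough. For all large $N$ there is $u^*>0$ such that the following hold whenever all $u_j(t)\le u^*$.*

*(a) Suppose that $\Pi_t$ is working, $1\le k\le2L$, and $\|\boldsymbol\xi(t)-Bk\mathbf 1\|\le R+2$. Then $\Pi_{t+1}=\Pi[k]$, except that it may be $\Pi[k]^+$ if $k$ is the level of a test point.*

*(b) Under the assumptions of (a), $\varphi_j\le\varphi_0/2$ for $j\ge1$. Also, $|\iota_0(\mathbf p)-\iota_j(\mathbf p)|\le\varphi_0/4$ at every test point $\mathbf p$ of register $j$.*

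*(c) Suppose that $\Pi_t$ is working or final, $|\xi_i(t)-\xi_j(t)|\le B$, and $-3\log N\le\xi_j(t)\le B(2L+2)-J$ for all $i,j$. Then $\Pi_{t+1}=\Pi[-1]$.*

*Proof* For fixed $N$, the ratios $D_j/(s_jQ_j)$ tend uniformly to 1 as $u^*\to0$. For (a) and (c), it therefore suffices to compare the numbers $s_jQ_j(\mathbf p)$ with a uniform margin.

*Anchors.* By Lemma 2, every $Q_j$ has bounded coefficients and determinant $\gamma_j^2=\Omega(N^{-4})$. In both cases all ratios $s_i/s_j$ are $\Omega(N^{-3})$. An anchor of cluster $j$ thus has dissimilarity $O(N^{-8})s_j$ to its own cluster and $\Omega(N^{-7})s_j$ to every other cluster. It stays where it is.

*Crossing points after a working partition.* As $N\to\infty$,

$$Q_0(\mathbf p)\to p_2^2,\qquad Q_j(\mathbf p)\to\alpha(p_1-j)^2\quad(j\ge1).\tag{10}$$

The scales of clusters $1,\dots,13$ differ by factors of at most $4^B$. By (8), cluster $j$ is the best of them at crossing $j$. In the limit (10), it beats the controller exactly when $\xi_j$ exceeds the grade of the point.

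In (a), every grade is at least $B/2-1$ from $Bk$, except that of a test point of level $k$. It is therefore more than 1 from $\xi_j$, on the same side. This proves (a). In (c), all grades exceed $\xi_j+1$ when $J$ is large.

*Crossing points after the final partition.* The forms $Q_0$ and $Q_j$ have limits independent of $J$. For $j\ge1$ the limit is positive definite and centered at $\mathbf c_j$, so it is positive at every crossing point. Since $s_0/s_j\le\alpha4^{B(2L+2)-J}$, the controller wins all crossing points when $J$ is large. This completes (c).

*Errors.* In (a), $\xi_j\ge0$, so $s_j/s_0\le\sigma$. Every entry of a working rate is at most $V$. Hence $\limsup_N\chi_j/\chi_0\le4^{2V}$, and (5) and (8) give $\varphi_j\le\varphi_0/2$. At a test point, the limit in (6) tends to zero with $N$ for both competing clusters, by Lemma 2 and (10). We can thus ensure $|\iota_i(\mathbf p)|\le\varphi_i/8$ for $i=0,j$. This proves (b). □

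### 4.4 The simulation

From now on, the initial centers are the $\mathbf c_j$ and all initial matrices equal $\mathbf I$.

**Lemma 4** *For $N$ large enough, there are computable offsets $o_\ell$ and an integer $C$ with the following property. Let $0<\eta\le\frac18$, and suppose that every $\eta$-run from $\mathbf y^0$ satisfies $\|\mathbf y\|\le R$. If*

$$\|\boldsymbol\xi(0)-B\mathbf 1-\mathbf y^0\|<\eta/2,\qquad u_0(0)<\eta/C,\tag{11}$$

*then Algorithm 1 follows an $\eta$-run from $\mathbf y^0$, using two iterations per instruction, and does not break down. It does not stop before the run reaches halt, and it stops if the run does so.*

*Proof* Let $\ell=\mathrm{test}(j,\nu)$ have predecessor $\ell^-$ and test point $\mathbf p$. Using the forms of the partition $\Pi[2\ell^-]$, define

$$o_\ell=\log\frac{Q_j(\mathbf p)}{\alpha Q_0(\mathbf p)}-B(2\ell-1)-\nu.$$

This number is computable, and it tends to zero with $N$ by (10). We take $N$ large and then $C$ large. Initially $u_j\le u_0$, and no $u_j$ ever increases. So all $u_j$ remain as small as we need.

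*The first assignment.* As the $u_j$ tend to zero, the initial dissimilarities tend to $p_2^2$ and $(p_1-j)^2$. Every cluster receives its anchors, and cluster $j\ge1$ receives exactly the points of negative grade at crossing $j$. Thus $\Pi_0=\Pi[0]$.

*Accumulated error.* Put $\mathbf E(0)=\boldsymbol\xi(0)-B\mathbf 1-\mathbf y^0$ and

$$E_j(t+1)=E_j(t)+\varphi_0(t)-\varphi_j(t).$$

As long as Lemma 3(a) applies, this increment lies between $\varphi_0(t)/2$ and $\varphi_0(t)$. Moreover, the controller has $\tau\le\frac12$, so $u_0$ decreases geometrically. By (5), we can choose $C$ so that the sum of the $\varphi_0(t)$ over these times is at most $\eta/4$. In particular, $\|\mathbf E(t)\|\le3\eta/4$.

*Induction on instructions.* We claim that after $i$ instructions of an $\eta$-run, with next instruction $\ell$ and register vector $\mathbf y$,

$$\Pi_{2i}=\Pi[2\ell^-],\qquad\boldsymbol\xi(2i)=B(2\ell-1)\mathbf 1+\mathbf y+\boldsymbol\zeta+\mathbf E(2i).\tag{12}$$

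Here $\ell^-$ is the preceding instruction, or 0 at the start. The vector $\boldsymbol\zeta$ equals $\boldsymbol\zeta_{\ell^-}$ if $\ell$ is a yes-successor, and zero otherwise.

The claim holds for $i=0$. Suppose that it holds at $t=2i$. By Lemma 3(a), $\Pi_{t+1}$ is $\Pi[2\ell-1]$ or, for a test, possibly $\Pi[2\ell-1]^+$. We interpret the latter as the answer yes. Since $\Pi_t$ has rate $B\mathbf 1$, the vector $\boldsymbol\xi(t+1)$ is within $R+2$ of $2B\ell\mathbf 1$. Hence $\Pi_{t+2}=\Pi[2\ell]$. If $\ell$ is not halt, (9) and the table of rates give (12) for $i+1$.

We must also check that the answer is permitted in an $\eta$-run. It is yes exactly when $D_j(\mathbf p)<D_0(\mathbf p)$. By (12), this means

$$y_j>\nu+\theta(t),\qquad\theta(t)=o_\ell-E_j(t)-\iota_0(\mathbf p)+\iota_j(\mathbf p).$$

Lemma 3(b) gives $|\theta(t)-o_\ell|\le\eta$. If the same test is executed at times $t<t'$, then $\Pi_t=\Pi_{t'}$ and $u_0(t')<u_0(t)$. Therefore $\varphi_0(t')<\varphi_0(t)$, and

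$$\theta(t)-\theta(t')\ge\tfrac12\varphi_0(t)-\tfrac14\varphi_0(t)-\tfrac14\varphi_0(t')>0.$$

The executed instructions thus form an initial part of an $\eta$-run, since each threshold sequence can be continued by a constant. In particular $\|\mathbf y\|\le R$, and the induction continues.

*The stopping rule before halt.* By Lemma 2, $\sqrt{\det\mathbf P_j}/N$ has the same positive limit in all working partitions. Each $s_j$ is multiplied by $O(N^{-2})$ per iteration. By (7), consecutive working partitions give an objective ratio $O(N^{-2})<1-\epsilon$. The algorithm does not stop.

*The stopping rule after halt.* Suppose that halt is reached at $t=2i$. The partitions $\Pi_{t+1}$ and $\Pi_{t+2}$ are working, with rates $-J\mathbf 1$ and $B\mathbf 1$. Lemma 3(c) applies at times $t+2$ and $t+3$, so $\Pi_{t+3}=\Pi_{t+4}=\Pi[-1]$.

The entries of the final rate are $-2\log N+O(1)$ and differ from one another by $o(1)$. Lemma 3(c) therefore applies at time $t+4$ as well, giving $\Pi_{t+5}=\Pi[-1]$.

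At time $t+4$ we have $s_0/s_j=O(N^{-2})$. By (7), the controller accounts for a fraction $O(1/N)$ of $f^{(t+5)}$. In the next iteration, the cost of each other cluster is multiplied by a number arbitrarily close to $b^2$. Hence $f^{(t+6)}>(1-\epsilon)f^{(t+5)}$, and the algorithm stops no later than iteration $t+6$. □

We identify each weight vector with its first coordinate, so that the initial weights form a point of $(0,1)^{14}$.

**Theorem 2** *Let $\beta>1$ be rational, let $\epsilon\in(0,1)$, and let $\mathcal M$ be a two-counter machine. There are a finite multiset $\mathcal X\subset\mathbb Q^2$ and a computable sequence of nonempty open boxes $\mathcal B_q\subset(0,1)^{14}$ with rational corners such that the following holds.*

*Run Algorithm 1 on $\mathcal X$ in exact arithmetic with 14 clusters, initial centers $(0,0),(1,1),(2,1),\dots,(13,1)$, identity initial matrices, and any initial weights in $\mathcal B_q$. The algorithm never breaks down, and it stops if and only if $\mathcal M$ halts on $q$. In that case, $T$ is at least the number of steps taken by $\mathcal M$.*

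*Proof* Take the program of Lemma 1 in normal form, and construct the dataset and offsets by Lemmas 2–4. None of these depends on $q$. Given $q$, compute $\eta_q$ and $\mathbf y^q$. With these values, (11) is a system of strict inequalities between computable continuous functions of the weights. It has solutions, because $s_0$ and $\boldsymbol\xi$ can be prescribed independently. A search over rational boxes using interval arithmetic finds a box $\mathcal B_q$ of solutions. Lemmas 1 and 4 give the assertions. □

## 5 Relationship with the existing convergence results

### 5.1 Relation with the convergence theorem of Saha and Das

Theorem 8 of Saha and Das (2017) asserts that the iteration terminates at, or has a subsequence converging to, a point that is optimal in each block of variables. Its proof treats the set of positive definite matrices of fixed determinant as compact. In dimension at least two, that set is unbounded.

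The assertion fails for our non-stopping runs. They use finitely many nonsingular scatters, while $s_j\to0$. For $j\ge1$, Eq. (3) gives $(\Sigma_j)_{22}=P_{j,11}/(s_j\sqrt{\det\mathbf P_j})\to\infty$, so no subsequence converges. The results of Sect. 6 limit what a corrected theory can offer: no decidable condition on rational data and initial values can characterize the terminating runs.

### 5.2 Relation with the Gustafson–Kessel algorithm

If all initial weights equal $\frac12$, then (1) gives $\tau=1$ and the weights never move. Algorithm 1 is then the hard version of the algorithm of Gustafson and Kessel (1978), and $f^{(t)}$ depends only on the current partition. With $n$ points and $c$ clusters, it stops or breaks down within $c^n+1$ iterations. The unbounded running times on our dataset are therefore caused by the movement of the feature weights. The plane is the smallest dimension in which they can move.

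## 6 Lower bounds on the runtime complexity

Fix a machine $\mathcal M$ with an undecidable set of halting inputs. Use the parameters, dataset, initial centers and initial matrices of Theorem 2. The last assertion below follows the usual argument for halting probabilities (Chaitin 1975).

**Theorem 3** *On this fixed dataset, it is undecidable whether given rational initial weights yield $T<\infty$. No computable function of their bit length bounds $T$ on all terminating runs. If the initial weights are uniformly distributed on $(0,1)^{14}$, then $\Pr(T<\infty)>0$, and:*

1. *No computable function of $t$ tending to zero bounds $\Pr(t<T<\infty)$ from above.*
2. *$E[\phi(T)\mid T<\infty]=\infty$ for every computable, nondecreasing, unbounded $\phi:\mathbb N\to\mathbb N$.*
3. *$\Pr(T<\infty)$ is not a computable real number.*

*Proof* The centers of the boxes $\mathcal B_q$ reduce the halting problem of $\mathcal M$ to termination. A computable bound on $T$ would also bound the halting times of $\mathcal M$, and so decide that problem. Since $\mathcal M$ halts on some input, $\Pr(T<\infty)>0$.

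Suppose that from $q$ we could compute a number $t$ with

$$\Pr(t<T<\infty)<\operatorname{vol}(\mathcal B_q).\tag{13}$$

If $\mathcal M$ halts on $q$, every point of $\mathcal B_q$ has $T<\infty$, so some point has $T\le t$. Then $\mathcal M$ halts within $t$ steps. This would decide its halting problem, and the first assertion follows.

If the expectation in the second assertion were at most an integer $A$, Markov's inequality would give $\Pr(t<T<\infty)\le A/\phi(t)$ whenever $\phi(t)>0$. This contradicts the first assertion.

Finally, since $\beta$ is rational, the event $T\le t$ is a semialgebraic set of initial weights. Suppose first that $\epsilon$ is rational. We can then decide whether a rational box is contained in this set (Tarski 1951). Its boundary has measure zero, so these boxes approximate its volume from below. If $\Pr(T<\infty)$ were computable, a search over $t$ and such approximations would find a number satisfying (13).

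The same search works for every real $\epsilon$. Indeed, if $\Pr(T<\infty)$ is computable, fix a rational $\epsilon'<\epsilon$ and note that a run stopped by the tolerance $\epsilon'$ is stopped no later by $\epsilon$. The event $T\le t$ is the increasing union of the corresponding events for such $\epsilon'$. The search is therefore effective whenever the rationals below $\epsilon$ can be enumerated, in particular for every computable $\epsilon$. **This requirement narrows the third assertion: we prove it for computable tolerances only.** All other assertions hold for every $\epsilon\in(0,1)$. □

## 7 Conclusion

In this article we have shown that hard clustering with a learned IPIN and power feature weights can perform universal computation on one planar dataset with 14 clusters. This answers the question of Saha and Das about expected convergence time in the negative for that algorithm. On our dataset, with uniformly random initial weights, even the expected logarithm of the running time is infinite conditional on termination.

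The construction uses exact arithmetic, exactly tuned multiplicities, and boxes of initial weights close to a vertex of the simplex. It makes no claim about floating-point implementations, perturbed data, or fuzzy memberships. It would be interesting to know whether two clusters suffice, and whether termination of the fuzzy version is also undecidable.

## References

Arthur, D., Manthey, B., & Röglin, H. (2011). Smoothed analysis of the k-means method. *Journal of the ACM*, 58(5), 19.

Chaitin, G. J. (1975). A theory of program size formally identical to information theory. *Journal of the ACM*, 22(3), 329–340.

Gustafson, D., & Kessel, W. (1978). Fuzzy clustering with a fuzzy covariance matrix. In *IEEE conference on decision and control* (pp. 761–766).

Huang, J. Z., Ng, M. K., Rong, H., & Li, Z. (2005). Automated variable weighting in k-means type clustering. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 27(5), 657–668.

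Inaba, M., Katoh, N., & Imai, H. (1994). Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. In *Symposium on computational geometry* (pp. 332–339).

Koiran, P., Cosnard, M., & Garzon, M. (1994). Computability with low-dimensional dynamical systems. *Theoretical Computer Science*, 132, 113–128.

Mayr, R. (2003). Undecidable problems in unreliable computations. *Theoretical Computer Science*, 297, 337–354.

Miller, J. S. (2000). Decidability and complexity results for timed automata and semi-linear hybrid automata. In *Hybrid systems: Computation and control*. Springer.

Minsky, M. L. (1967). *Computation: Finite and infinite machines*. Prentice-Hall.

Roughgarden, T., & Wang, J. R. (2016). The complexity of the k-means method. In *European symposium on algorithms*.

Saha, A., & Das, S. (2017). Feature-weighted clustering with inner product induced norm based dissimilarity measures: An optimization perspective. *Machine Learning*, 106, 951–992.

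Selim, S. Z., & Ismail, M. A. (1984). K-means-type algorithms: A generalized convergence theorem and characterization of local optimality. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 6(1), 81–87.

Tarski, A. (1951). *A decision method for elementary algebra and geometry*. University of California Press.

Vattani, A. (2011). k-means requires exponentially many iterations even in the plane. *Discrete & Computational Geometry*, 45(4), 596–616.
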